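# Learning Nested Differences: A Proof by Counting Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold, Sloan and Warmuth bounded the sample size, the expected number of mistakes, and the worst case number of mistakes for learning nested differences of an intersection-closed class. We give a short proof of all three bounds from first principles. The main saving is in the sample size bound, which we reduce to the binomial theorem. Call a subsample misleading if it yields a bad hypothesis that fits all the other examples. A random sample of size $t$ has on average at most $(2-\epsilon)^t$ misleading subsamples, while a sample on which learning fails has at least $2^{t-pd}$. Here $p$ is the depth of the target and $d$ is the VC dimension of the underlying class. The count also removes the factor $\log(1/\epsilon)$ from the original bound.

**Keywords.** nested difference, intersection-closed class, pac learning, mistake bounds, sample compression.

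## 1. Introduction

A *concept* is a subset of a domain $X$. A learner sees points of $X$, labeled by membership in an unknown *target* concept, and must predict the labels of further points. Given a class $C$ of concepts, let $\mathrm{DIFF}^{\le p}(C)$ consist of the *nested differences*
$$c_1-(c_2-(\cdots-c_r)\cdots),\qquad c_i\in C,$$
whose *depth* $r$ is between $1$ and $p$.

Suppose that $C$ is intersection closed, that it has VC dimension $d$, and that its Closure algorithm has worst case mistake bound $M$. (Definitions are in Sections 2 and 3.) Helmbold, Sloan and Warmuth (1990), henceforth HSW, introduced two learners for this setting, called Total Recall and Space Efficient. Their main result, Theorems 3–5 of their paper, says that for every target in $\mathrm{DIFF}^{\le p}(C)$:

**(a)** Total Recall attains error at most $\epsilon$, with probability at least $1-\delta$, from a number of random examples that is at most
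$$\max\left(\frac4\epsilon\log_2\frac4\delta,\ \frac{8pd}{\epsilon}\log_2\frac{13}{\epsilon}\right).$$

**(b)** On independent or randomly ordered examples, Total Recall errs at trial $t$ with probability at most $pd/t$. Its expected number of mistakes in $t$ trials is at most $pdH_t$, where $H_t=1+\frac12+\cdots+\frac1t$.

**(c)** On any sequence of examples, each algorithm makes at most $pM$ mistakes, and Space Efficient stores at most $pd$ examples.

Most of the work lies in (a). HSW bound the VC dimension of $\mathrm{DIFF}^{\le p}(C)$ and then apply the theorem of Blumer, Ehrenfeucht, Haussler and Warmuth (1989), which rests on a double sample argument and Sauer's lemma. For the Closure algorithm, which is the case $p=1$, the factor $\log(1/\epsilon)$ was later removed (Auer and Ortner, 2007; Darnstädt, 2015; Hanneke, 2016). Auer (1997) treated nested differences with noise.

The shortest route to (a) that we can assemble from the literature uses sample compression. One shows that the hypothesis is determined by $k=pd$ of the $t$ examples, and then uses one of the following arguments.

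- Littlestone and Warmuth (1986; see also Floyd and Warmuth, 1995) take a union bound over the subsamples of size at most $k$. One must then estimate a binomial sum and solve for $t$, and the logarithm remains.
- Bousquet, Hanneke, Moran and Zhivotovskiy (2020) remove the logarithm when the compression is *stable*, meaning that deleting other examples leaves the hypothesis unchanged. They cut the sample into $2k$ nearly equal blocks and take a union bound over the $\binom{2k}{k}$ unions of $k$ blocks.
- Berger (2025) gets a sharper bound by enlarging the problem to make the compression set unique, using symmetry, and optimizing over a subsample size. Paccagnan and Tirlea (2026) give a related counting proof of a data-dependent bound.

We observe that no family of subsamples needs to be chosen. One can count *all* of them and divide by the number that a single failure produces. The sum is then an instance of the binomial theorem, and no blocks, rounding, tie-breaking or binomial estimates are needed. The principle behind the division, that an object determined by a few points survives in many subsamples, is that of Clarkson and Shor (1989).

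The lemma used in this count also gives (b), by the leave-one-out argument of Haussler, Littlestone and Warmuth (1994) and without HSW's lemmas on corners. For (c) we follow the level-by-level idea of HSW and supply a boundary case that their argument passes over. None of our proofs relies on a cited result.

## 2. The two inclusion-exclusion algorithms

DEFINITION. The *closure* $\mathrm{CLOS}(A)$ of a set $A\subseteq X$ is the intersection of the members of $C$ that contain $A$, or $X$ if there are none. We call $C$ *intersection closed* if $|C|\ge2$ and $\mathrm{CLOS}(A)\in C$ for each finite $A$ lying in a member of $C$. A subset of $A$ with the same closure as $A$ is said to *span* $A$.

DEFINITION. A set $N$ is *shattered* if each of its subsets is the intersection of $N$ with a member of $C$. The *VC dimension* $d$ is the largest size of a shattered set. Since $|C|\ge 2$, we have $d\geq 1$.

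For a nested difference $h=h_1-(h_2-\cdots-h_r)$, put $h_0=X$ and $h_i=\emptyset$ for $i>r$. Say that $x$ *exits* $h$ at level $i$ if $i$ is least with $x\notin h_i$. Then $x\in h$ exactly when $x$ exits at an even level.

Fix a target $c=c_1-(c_2-\cdots-c_p)$. Our bounds increase with $p$, so taking the depth to be exactly $p$ loses nothing. Let $L_i=c$ for odd $i$ and $L_i=X-c$ for even $i$. By the parity rule:

$$\text{if } x \text{ exits } h \text{ at level } i,\text{ then } h \text{ misclassifies } x \iff x\in L_i. \tag{1}$$

*The Total Recall algorithm.* Given a finite set $S$ of labeled points, compute for $i=1,2,\ldots$
$$A_i=S\cap L_i\cap h_{i-1},\qquad h_i=\mathrm{CLOS}(A_i). \tag{2}$$
Stop at the first $r\ge1$ with $A_{r+1}=\emptyset$, and output $h_1-(h_2-\cdots-h_r)$. On-line, predict with the output for all examples seen so far.

*The Space Efficient algorithm.* Start with the depth one hypothesis $h_1=\mathrm{CLOS}(\emptyset)$ and empty stored sets $S_1,S_2,\ldots$. After a mistake on a point $x$ that exits at level $i$, replace $S_i$ by a minimal spanning subset of $S_i\cup\{x\}$ and set $h_i=\mathrm{CLOS}(S_i)$. If level $i$ is new, the depth grows by one.

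## 3. Performance criteria

Let $P$ be a distribution on $X$. The *error* of a hypothesis is the probability that it misclassifies a point drawn from $P$. In (a) the examples are drawn independently from $P$, and $\epsilon,\delta\in(0,1)$.¹

In an on-line *trial* the learner predicts the label of a point and is then told the truth. In (b) the points are either drawn independently from $P$, or form a fixed list, with repetitions allowed, presented in uniformly random order. In (c) the sequence is arbitrary.

The *Closure algorithm* predicts with the closure of the positive examples seen so far. Its mistake bound $M$ is the supremum of its number of mistakes over all targets in $C$ and all sequences.

## 4. The performance of the two algorithms

The VC dimension enters only through a familiar fact (Natarajan, 1987; HSW, Theorem 1).

LEMMA 1. A minimal spanning subset $N$ of a finite set lying in a member of $C$ has at most $d$ points.

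*Proof.* By minimality, $x\notin\mathrm{CLOS}(N-\{x\})$ for each $x\in N$. Hence $\mathrm{CLOS}(U)\cap N=U$ for every $U\subseteq N$, so $N$ is shattered. □

HSW observed that both algorithms approach the target from below. The next definition lets one induction cover both.

DEFINITION. A *ladder* is a sequence of finite sets $A_1,\ldots,A_r$ with $A_i\subseteq L_i$ for all $i$, and $\emptyset\ne A_i\subseteq\mathrm{CLOS}(A_{i-1})$ for $i\ge2$. The closures along a ladder are decreasing.

The sets (2) of Total Recall form a ladder. For Space Efficient, let $A_i$ be the set of points that have caused an update at level $i$. Each such point lay in $h_{i-1}$ and, by (1), in $L_i$. Passing to a spanning subset does not change which members of $C$ contain a set. So at all times these sets also form a ladder, with $h_i=\mathrm{CLOS}(A_i)$ for $i\le r$.

LEMMA 2. Every ladder has $r\le p$, and $A_i\subseteq c_1\cap\cdots\cap c_i$ for each $i$.

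*Proof.* Use induction on $i\le\min(r,p+1)$. For $i\ge 2$, the concepts $c_1,\ldots,c_{i-1}$ contain $A_{i-1}$, hence its closure, hence $A_i$. So for any $i\geq 1$, a point of $A_i-c_i$ would exit $c$ at level $i$ and lie in $L_i$. By (1), the target itself would misclassify it, which is absurd. Thus $A_i\subseteq c_i$. As $c_{p+1}=\emptyset$, the ladder cannot reach level $p+1$. □

In particular Total Recall halts, and both algorithms use hypotheses in $\mathrm{DIFF}^{\le p}(C)$.

Given a list $x_1,\ldots,x_t$, let $h$ be the output of Total Recall on the whole list. For $I\subseteq\{1,\ldots,t\}$, let $h^I$ be its output on $\{x_j:j\in I\}$. The next lemma is the stability property mentioned in the introduction.

LEMMA 3. The hypothesis $h$ is correct on every $x_j$. There is a set $J$ of at most $pd$ indices such that $h^I=h$ for all $I\supseteq J$.

*Proof.* A misclassified $x_j$ exiting at level $i$ would lie in $A_i-h_i$, by (1) and (2). That set is empty.

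For $i\le r$, Lemma 1 gives a set $B_i$ of at most $d$ points that spans $A_i$. Since $d\ge1$, we may take $B_i$ nonempty whenever $A_i$ is. Let $J$ contain one index for each point of $B_1\cup\cdots\cup B_r$. By Lemma 2, $|J|\le pd$.

Let $I\supseteq J$, and suppose that the run on $I$ has produced the same $h_{i-1}$ as the full run. Its next set lies between $B_i$ and $A_i$, where $B_{r+1}=\emptyset$. That set therefore has the same closure as $A_i$, and is empty exactly when $A_i$ is. So the two runs produce the same levels and stop together. □

THEOREM 1. On $t$ independent examples, Total Recall has error greater than $\epsilon$ with probability at most $2^{pd}(1-\epsilon/2)^t$.

*Proof.* Call $I$ *misleading* if $h^I$ has error greater than $\epsilon$ but is correct on all $x_j$ with $j\notin I$. For fixed $I$, those points are independent of $h^I$. So the expected number of misleading sets is at most
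$$\sum_{I}(1-\epsilon)^{t-|I|}=(2-\epsilon)^t.$$
If $h$ has error greater than $\epsilon$, then by Lemma 3 every superset of $J$ is misleading, and there are at least $2^{t-pd}$ of these. By Markov's inequality, this has probability at most $(2-\epsilon)^t/2^{t-pd}$. □

Since $1-\epsilon/2\le e^{-\epsilon/2}$, the failure probability is at most $\delta$ whenever
$$t\ \ge\ \frac2\epsilon\left(pd+\ln\frac1\delta\right). \tag{3}$$
The average of the two terms in (a) exceeds the right side of (3) by more than $4$. This proves (a), constants included.

THEOREM 2. On independent or randomly ordered examples, Total Recall errs at trial $t$ with probability at most $pd/t$. Its expected number of mistakes in $t$ trials is at most $pdH_t$.

*Proof.* Fix a list and its set $J$. By Lemma 3, the last prediction is correct unless an index of $J$ comes last. In a random order this has probability at most $pd/t$. Conditioning on the set of the first $i$ indices gives the bound $pd/i$ at trial $i$, and we sum over $i$. Independent examples are covered because shuffling them does not change their distribution. □

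THEOREM 3. On any sequence, each algorithm makes at most $pM$ mistakes. Space Efficient stores at most $pd$ examples.

*Proof.* The storage bound follows from Lemmas 1 and 2.

A chain $D_0\subsetneq\cdots\subsetneq D_n$ in $C$ has $n\le M$. Indeed, with target $D_n$, the Closure algorithm errs on every point of a sequence $y_1,\ldots,y_n$ with $y_j\in D_j-D_{j-1}$. In particular $M\ge1$, since $\mathrm{CLOS}(\emptyset)$ lies strictly inside another member of $C$.

Consider a finite run of either algorithm. No $h_i$ ever shrinks; for Total Recall this follows from (2) by induction on $i$. By (1), a mistake on a point exiting at level $i$ puts that point into $A_i$, and so enlarges $h_i$. There are at most $p$ levels, so it suffices to show that each is enlarged at most $M$ times. For $h_1$ this is the chain bound. If $\emptyset\in C$, the chain bound covers every level.

Otherwise a level $i\ge2$ starts from a set outside $C$, and we need one more link.² Suppose that it is enlarged $n$ times. We may assume $n\ge2$. Its new values form a chain of $n$ members of $C$, all inside the final $h_2\subseteq h_1$. Hence $h_1\ne\mathrm{CLOS}(\emptyset)$, so $A_1\ne\emptyset$. If $h_2=h_1$, then $A_1,A_2,A_1,A_2,\ldots$ would give ladders of every length, contrary to Lemma 2. So $h_1$ extends the chain, and $n\le M$. □

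This completes the proof of (a), (b) and (c).

## 5. Extensions of the bounds

### 5.1. A smaller constant

Weighting the subsamples brings the coefficient of $pd/\epsilon$ down to one.

THEOREM 4. Total Recall has error at most $\epsilon$ with probability at least $1-\delta$ whenever
$$t\ge\frac1\epsilon\left(\sqrt{pd}+\sqrt{\ln(1/\delta)}\right)^2.$$

*Proof.* Put $k=pd$, $\ell=\ln(1/\delta)$ and $q=\sqrt k/(\sqrt k+\sqrt\ell)$. Give $I$ the weight $q^{|I|}(1-q)^{t-|I|}$. By the binomial theorem, the misleading sets have expected total weight at most $(1-(1-q)\epsilon)^t$. The supersets of $J$ have total weight $q^{|J|}\ge q^k$. So the failure probability is at most $q^{-k}e^{-(1-q)\epsilon t}$. This is at most $\delta$, because
$$q^{-k}=\left(1+\sqrt{\ell/k}\right)^k\le e^{\sqrt{k\ell}}\qquad\text{and}\qquad(1-q)\epsilon t\ge\sqrt{k\ell}+\ell.\qquad\square$$

### 5.2. Several underlying classes

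Let $C_1,\ldots,C_s$ be intersection-closed classes, each containing $X$, with VC dimensions $d_j$ and Closure mistake bounds $M_j$. HSW handle targets whose levels come from different $C_j$ by running their algorithms with
$$C=\{g_1\cap\cdots\cap g_s: g_j\in C_j\}.$$
Their reduction carries over, so we also recover their Theorems 6 and 7.

THEOREM 5. For targets in $\mathrm{DIFF}^{\le p}(C_1\cup\cdots\cup C_s)$, Theorems 1–4 hold with $\sum_j d_j$ in place of $d$ and $\sum_jM_j$ in place of $M$.

*Proof.* The closure in $C$ is the intersection of the closures in the $C_j$. So $C$ is intersection closed, and it includes every $C_j$.

We used $d\geq 1$ only as a bound on the size of a minimal spanning set $N$. For each $j$, choose at most $d_j$ points that span $N$ in $C_j$. Together these points span $N$ in $C$, so $|N|\le\sum_jd_j$.

A mistake of the Closure algorithm for $C$, with target $g_1\cap\cdots\cap g_s$, is a positive point outside the $C_j$-closure of the earlier positive points, for some $j$. All positive points lie in $g_j$, so this happens at most $M_j$ times for each $j$. □

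## 6. Conclusions and open problems

Both probabilistic guarantees come from Lemma 3. Deleting one example gives (b), and counting all ways of deleting examples gives (a). The VC dimension of the nested differences is never needed, and neither is a general theorem on uniform convergence or compression.

HSW asked whether Total Recall meets the lower bound of Ehrenfeucht, Haussler, Kearns and Valiant (1989). For a class of VC dimension $v\ge2$ and small $\epsilon$ and $\delta$, that bound is $\Omega((v+\ln(1/\delta))/\epsilon)$ examples. By (3), the answer is yes whenever $\mathrm{DIFF}^{\le p}(C)$ has VC dimension of order $pd$. The same order of growth follows by combining Lemma 3 with the theorem of Bousquet et al. (2020), so our contribution is the shorter argument.

The count applies unchanged to any consistent stable compression scheme of size $k$. It gives error at most $2(k\ln2+\ln(1/\delta))/t$, where the block argument gives $2(k\ln4+\ln(1/\delta))/(t-2k)$ for $t>2k$. Counting only the sets of one size $m$, with $k\le m\le t$, bounds the failure probability by
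$$\frac{\binom tm(1-\epsilon)^{t-m}}{\binom{t-k}{m-k}}=\frac{\binom tk}{\binom mk}(1-\epsilon)^{t-m}.$$
This is Berger's bound, obtained without making the compression set unique. We claim no numerical improvement on it.

We have not treated HSW's further extension in which the innermost concept comes from an arbitrary class. Nor does our argument answer their question about the probabilistic performance of Space Efficient, whose hypothesis may misclassify examples it has already seen.

## Notes

1. As usual, we assume that the target is measurable and that the learner's prediction is a jointly measurable function of the sample and the test point. This is automatic on a countable domain.
2. HSW charge each mistake to a mistake of the Closure algorithm at some level. This can fail when $\emptyset\notin C$. Take $C=\{\{a\},\{a,b\}\}$ and the target $\{a,b\}-\{a\}$. Both algorithms err if $a$ is presented first, although the Closure algorithm never errs on $a$. The last paragraph of the proof of Theorem 3 shows that their bound holds nonetheless.
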